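\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Prob}{\mathcal{P}(\Omega)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}

\title{\LARGE A short proof of input-to-state stability\\
  for regularized Optimal Transport tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In this paper, we give a short proof of a theorem of Pascual, Huang
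  and Mart\'inez, which bounds the $1$-Wasserstein error of a perturbed
  swarm that follows a moving density by means of a regularized
  Kantorovich potential. The theorem concerns a general convex penalty
  subject to four hypotheses along the trajectory, and we recover it
  with the same constants. We show that one nonnegative gap function
  vanishes on the optimal coupling. Both the dissipation estimate and
  the derivative of the Lyapunov function then follow because
  derivatives vanish at a minimum. No use is made of Danskin's theorem,
  of uniqueness of the potential, or of transport rays. The regularity,
  left implicit in the original, is fixed here as weak solutions,
  Lipschitz first variations, and an absolutely continuous Lyapunov
  function. Finally, we prove the last two properties for the $L^2$ and
  Kullback--Leibler penalties, under the conditions that the original
  places on the target.
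\end{abstract}

\section{Introduction}

A swarm that is steered towards a moving density cannot be expected to
match it exactly, since the agents execute their commands with errors
and do not know where the target is heading. It is therefore important
to know how these two effects limit the tracking accuracy. Pascual,
Huang and Mart\'inez~\cite[Theorem~6.1]{PHM:26} answer this question
for a feedback obtained from a regularized Optimal Transport (OT) dual.
Their bound is an input-to-state stability estimate in the
$1$-Wasserstein metric $W_1$, in the distributional sense
of~\cite{PM:26}.

The Lyapunov function behind this result is an infimal convolution of
$W_1$ with a penalty. Such functionals were studied in~\cite{DM:22} for
the Kullback--Leibler ($\kl$) divergence, in~\cite{BDKPR:22} for
$f$-divergences, and in~\cite{BBKRZ:25} for other transport costs. For
$f$-divergences and a fixed target, \cite{GBPRK:22} identifies the first
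variation, starting from a supporting inequality, and gives the
dissipation identity along smooth solutions. For a moving target and a
general penalty, the only earlier proof that we know of is the one
in~\cite{PHM:26}. It identifies the Lyapunov function with the value of
two nested optimization problems, and differentiates through each of them
by Danskin's theorem, invoking uniqueness of the optimal potential. A
multiplier rule and two facts on the structure of optimal couplings,
taken from the theory of transport rays, then relate this derivative to
the hypotheses.

In this work, we replace those steps by a single observation. If $\phi$
is the optimal potential and $a$ is the suitably normalized first
variation of the penalty, then the gap
\begin{equation*}
  H(x,y)=|x-y|+a(y)-\phi(x)
\end{equation*}
is nonnegative and vanishes on the optimal coupling. Differentiating $H$
at its zeros gives the dissipation estimate. Integrating $H$ against the
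coupling of any other time gives an affine lower bound that touches the
Lyapunov function, and hence its derivative. In this way we obtain the
bound of~\cite{PHM:26}, under its hypotheses (A1)--(A4) and the
regularity conventions of Section~\ref{sec:problem}, with
Kantorovich--Rubinstein duality as the only input from OT.

The Lyapunov function, the variational inequality for $\phi$, the form
of the dissipation estimate, and the closing Young--Gr\"onwall
computation are those of~\cite{PHM:26}. The devices that we use are also
classical. Differentiating a dual constraint on its contact set is
standard in OT~\cite{GM:96,FS:15}, and so is the first-order condition
over probability measures~\cite[Chapter~7]{FS:15}. Obtaining a
derivative from a touching bound is the idea behind the convex chain
rule~\cite[Lemme~3.3]{HB:73} and the envelope theorems of~\cite{MS:02},
which also obtain absolute continuity in this way. Our contribution is
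to reduce the theorem to these devices, applied to the one function $H$.

\section{Notation}
Throughout, $\Omega\subset\real^d$ is compact and convex, with nonempty
interior and diameter $D$, and $\Prob$ is the set of its probability
measures. A \emph{density} is an absolutely continuous element of
$\Prob$, which we identify with its density function. We write
$\pair{f}{\mu}:=\int_\Omega f\,\diff\mu$. The set of $1$-Lipschitz
functions on $\Omega$ is $K$; by convexity of $\Omega$, these are the
$f\in W^{1,\infty}(\Omega)$ with $|\nabla f|\le1$ a.e. The class
$\mathcal{K}_\infty$ consists of the increasing homeomorphisms of
$[0,\infty)$.

\section{Preliminaries}
We collect here three definitions, each with the standard fact that we
need about it. We also use that $\partial\Omega$ is Lebesgue-null, and
that Lipschitz functions are differentiable a.e.\ (Rademacher's theorem).

\begin{definition}[Wasserstein Distance]
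  For $\mu,\eta\in\Prob$, $W_1(\mu,\eta)$ is the minimum of
  $\int_{\Omega^2}|x-y|\,\diff\gamma$ over the probability measures
  $\gamma$ with marginals $\mu$ and $\eta$. Any minimizer is an
  \emph{optimal coupling}. \oprocend
\end{definition}
This is a metric, and Kantorovich--Rubinstein
duality~\cite[Chapter~3]{FS:15} states that:
\begin{equation}\label{eq:kr}
  W_1(\mu,\eta)=\max_{f\in K}\,\pair{f}{\mu-\eta}.
\end{equation}

\begin{definition}[Weak Solution]\label{def:weak}
  A curve of densities $\mu_t$ solves $\partial_t\mu=-\nabla\cdot j$
  with no-flux boundary conditions if $j$ is integrable on every
  $[0,T]\times\Omega$ and, for all $s,t\ge0$ and $f\in C^1(\real^d)$:
  \begin{equation}\label{eq:weak}
    \pair{f}{\mu_t-\mu_s}
    =\int_s^t\!\!\int_\Omega\nabla f\cdot j_\tau\,\diff x\,\diff\tau.
  \end{equation}
  The field $j$ is called the \emph{flux}. \oprocend
\end{definition}
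By mollification and dominated convergence, \eqref{eq:weak} holds for
all Lipschitz $f$. Almost every $t$ is a Lebesgue point of the
$L^1$-valued map $\tau\mapsto j_\tau$, that is, the mean of
$\|j_\tau-j_t\|_{L^1}$ over $|\tau-t|<h$ tends to zero with
$h$~\cite[Chapter~II]{DU:77}. At such a $t$, for all Lipschitz $f$
simultaneously:
\begin{equation}\label{eq:linear}
  \frac{\diff}{\diff s}\Big|_{s=t}\pair{f}{\mu_s}
  =\int_\Omega\nabla f\cdot j_t\,\diff x.
\end{equation}

\begin{definition}[First Variations]\label{def:var}
  Let $\F$ be a functional on $\Prob\times\Prob$, finite at
  $(\sigma,\rho^*)$. Bounded functions $a=\frac{\delta\F}{\delta\rho}$
  and $b=\frac{\delta\F}{\delta\rho^*}$ are its first variations at that
  point if
  \begin{equation*}
    h\mapsto\F\big(\sigma+h(\mu-\sigma);\,\rho^*+h(\eta-\rho^*)\big)
  \end{equation*}
  has right derivative $\pair{a}{\mu-\sigma}+\pair{b}{\eta-\rho^*}$ at
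  $h=0$, for all densities $\mu,\eta$ with $\F(\mu;\eta)<\infty$.
  \oprocend
\end{definition}
Constants may be added freely to $a$ and $b$. A convex function of $h$
lies above its tangent, so for convex $\F$ and such $\mu,\eta$:
\begin{equation}\label{eq:tangent}
  \F(\mu;\eta)-\F(\sigma;\rho^*)
  \ge\pair{a}{\mu-\sigma}+\pair{b}{\eta-\rho^*}.
\end{equation}

\section{Problem formulation}\label{sec:problem}
We adopt the setting of~\cite{PHM:26}. The swarm and the target are
curves of densities $\rho_t$ and $\rho_t^*$. The penalty is a convex
functional $\F:\Prob\times\Prob\to[0,\infty)$ with
$\F(\rho_t^*;\rho_t^*)=0$. To include the $L^2$ and $\kl$ penalties, we
also allow the value $+\infty$, as long as every ball in $\Omega$ carries
a density $\mu$ with $\F(\mu;\rho^*_t)<\infty$.

At time $t$, the potential $\phi_t$ is a maximizer of
\begin{equation}\label{eq:dual}
  \max_{\phi\in K}\ \pair{\phi}{\rho_t-\rho_t^*}-\G_t(\phi),
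\end{equation}
where the regularization is given by:
\begin{equation}\label{eq:G}
  \G_t(\phi):=\sup_{\mu\in\Prob}
  \big\{\pair{\phi}{\mu-\rho_t^*}-\F(\mu;\rho_t^*)\big\}.
\end{equation}
As in~\cite{PHM:26}, we assume that this supremum has a unique maximizer
$\sigma$, and that $\G_t$ has directional derivative
$f\mapsto\pair{f}{\sigma-\rho_t^*}$ at $\phi$. The maximizer for
$\phi=\phi_t$ is the \emph{intermediate state} $\sigma_t$. Given a
perturbation $v$ and a target velocity $v^*$, both time dependent, the
closed loop is:
\begin{equation}\label{eq:traj}
\begin{aligned}
  \partial_t\rho&=-\nabla\cdot j, & j_t&:=\rho_t\,(-\nabla\phi_t+v),\\
  \partial_t\rho^*&=-\nabla\cdot j^*, & j^*_t&:=\rho^*_t\,v^*.
\end{aligned}
\end{equation}
The goal is to bound $W_1(\rho_t,\rho_t^*)$ along a given solution, by
means of the function:
\begin{equation*}
  V(t):=W_1(\rho_t,\sigma_t)+\F(\sigma_t;\rho^*_t).
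\end{equation*}

The proof in~\cite{PHM:26} differentiates $V$, integrates by parts
against the first variations of $\F$, and integrates the resulting
differential inequality, without naming the regularity that permits
these operations. We fix it as follows:

\noindent\textbf{(R1)} \eqref{eq:traj} holds in the sense of
Definition~\ref{def:weak};\\
\textbf{(R2)} for each $t$, $\F$ has Lipschitz first variations
$a_t,b_t$ at $(\sigma_t,\rho_t^*)$;\\
\textbf{(R3)} either $V$ is locally absolutely continuous, or
$\|\nabla b_t\|_\infty$ is bounded on bounded time intervals.

The first option in \textbf{(R3)} is what the Gr\"onwall step
of~\cite{PHM:26} takes for granted. The second is a checkable condition
that turns out to imply it. Lemma~\ref{le:penalties} shows that
\textbf{(R2)} and \textbf{(R3)} are automatic in both applications
of~\cite{PHM:26}.

\section{Bounded Stability from a Gap Function}
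We now state~\cite[Theorem~6.1]{PHM:26} and prove it. After that, we
check the regularity conventions for the $L^2$ and $\kl$ penalties.

\begin{theorem}\label{th:main}
  In the setting of Section~\ref{sec:problem}, including
  \textbf{(R1)}--\textbf{(R3)}, let
  \begin{equation*}
    R_t:=\int_\Omega\nabla a_t\cdot v^*\,\diff\sigma_t
    +\int_\Omega\nabla b_t\cdot v^*\,\diff\rho_t^*,
  \end{equation*}
  and $F_t:=\F(\sigma_t;\rho_t^*)$. Suppose that $r>0$,
  $0\le\nu_\F<r/2$ and $\theta\in\mathcal{K}_\infty$ satisfy, for every
  $t\ge0$:\\
  \textbf{(A1)} $\sigma_t$ is a (nonnegative) density;\\
  \textbf{(A2)} $F_t\le\frac1r\int_\Omega|\nabla a_t|^2\,\diff\sigma_t$;\\
  \textbf{(A3)} $W_1(\sigma_t,\rho_t^*)\le\theta(F_t)$;\\
  \textbf{(A4)} $|R_t|\le\nu_\F F_t$.\\
  Let $\gamma_t$ be any optimal coupling of $\rho_t$ and $\sigma_t$, and
  set $\Delta_t:=\int_{\Omega^2}|v(x)-v^*(y)|^2\,\diff\gamma_t$. Then,
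  for every $t\ge0$:

  {\small
  \begin{equation*}
    W_1(\rho_t,\rho_t^*)\le\psi^{-1}\Big(e^{-ct}W_1(\rho_0,\rho_0^*)
    +\frac12\int_0^te^{-c(t-\tau)}\Delta_\tau\,\diff\tau\Big),
  \end{equation*}
  }%
  with $\kappa:=(D+\frac1r)^{-1}$,
  $c:=\kappa(\frac12-\frac{\nu_\F}{r})$ and
  $\psi^{-1}(s):=s+\theta(s)$.
\end{theorem}

\begin{proof}
  Symbols without a time index refer to a fixed time $t$. Add a constant
  to $a$ so that $\pair{a}{\sigma}=\pair{\phi}{\sigma}$, and let
  $H(x,y):=|x-y|+a(y)-\phi(x)$. We claim that:
  \begin{equation}\label{eq:gap}
    H\ge0\ \text{ on }\Omega^2,\qquad
    \int_{\Omega^2}H\,\diff\gamma=0.
  \end{equation}
  Indeed, move the maximizer $\sigma$ of~\eqref{eq:G} towards a density
  $\mu$ of finite penalty, and the maximizer $\phi$ of~\eqref{eq:dual}
  towards $f\in K$. Neither objective can increase, so:
  \begin{equation*}
    \pair{\phi-a}{\mu}\le0,\qquad \pair{f-\phi}{\rho-\sigma}\le0.
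  \end{equation*}
  Taking $\mu$ on small balls, the first inequality gives $a\ge\phi$ by
  continuity, and then $H\ge0$ because $\phi\in K$. By~\eqref{eq:kr},
  the second gives $\pair{\phi}{\rho-\sigma}=W_1(\rho,\sigma)$, which is
  the equality in~\eqref{eq:gap}.

  \emph{Minimum in space:} By~\eqref{eq:gap}, $\gamma$-a.e.\ $(x,y)$
  minimizes $H$. As both marginals of $\gamma$ are densities, we may also
  assume that $x$ and $y$ are interior points at which $\phi$ and $a$,
  respectively, are differentiable. Differentiating $H(x+h,y+h)$ at
  $h=0$ gives:
  \begin{equation}\label{eq:p}
    \nabla\phi(x)=\nabla a(y)=:p.
  \end{equation}
  If $x\ne y$, differentiating $H(x+h,y)$ gives $p=(x-y)/|x-y|$. Hence,
  $|x-y|\le D|p|^2$ in all cases. With
  $I:=\int_{\Omega^2}|p|^2\,\diff\gamma$, this and \textbf{(A2)} yield:
  \begin{equation}\label{eq:dissip}
    W_1(\rho,\sigma)\le DI,\qquad F\le I/r,\qquad \kappa V(t)\le I.
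  \end{equation}

  \emph{Minimum in time:} For any $s\ge0$, \eqref{eq:gap} gives
  $\int H\,\diff\gamma_s\ge\int H\,\diff\gamma$, that is:
  \begin{equation*}
    W_1(\rho_s,\sigma_s)-W_1(\rho,\sigma)
    \ge\pair{\phi}{\rho_s-\rho}-\pair{a}{\sigma_s-\sigma}.
  \end{equation*}
  Add~\eqref{eq:tangent} with $(\mu,\eta)=(\sigma_s,\rho_s^*)$. The
  terms in $a$ cancel:
  \begin{equation}\label{eq:touch}
    V(s)-V(t)\ge\pair{\phi}{\rho_s-\rho}+\pair{b}{\rho^*_s-\rho^*}.
  \end{equation}
  If $\|\nabla b_\tau\|_\infty\le L$ on $[0,T]$, then~\eqref{eq:touch},
  used for both orders of $s$ and $t$, and~\eqref{eq:weak} give
  $|V(t)-V(s)|\le\int_s^t(\|j_\tau\|_{L^1}+L\|j^*_\tau\|_{L^1})\,\diff\tau$
  for $s\le t\le T$. Thus, $V$ is locally absolutely continuous under
  either option in \textbf{(R3)}.

  The two sides of~\eqref{eq:touch} agree at $s=t$, and for a.e.\ $t>0$
  both are differentiable there. Their derivatives must then coincide,
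  so by~\eqref{eq:linear}:
  \begin{equation}\label{eq:dV}
    \dot V=\int_\Omega\nabla\phi\cdot(v-\nabla\phi)\,\diff\rho
    +\int_\Omega\nabla b\cdot v^*\,\diff\rho^*.
  \end{equation}

  \emph{Conclusion:} By~\eqref{eq:p}, the last integral equals
  $R-\int p\cdot v^*(y)\,\diff\gamma$. Young's inequality, \textbf{(A4)}
  and~\eqref{eq:dissip} now give:
  \begin{equation*}
  \begin{aligned}
    \dot V&=-I+\int_{\Omega^2}p\cdot\big(v(x)-v^*(y)\big)\,\diff\gamma+R\\
    &\le-\Big(\frac12-\frac{\nu_\F}{r}\Big)I+\frac{\Delta}{2}
    \le-cV+\frac{\Delta}{2}.
  \end{aligned}
  \end{equation*}
  Multiplying by $e^{ct}$ and integrating, we get:
  \begin{equation}\label{eq:gronwall}
    V(t)\le e^{-ct}V(0)
    +\frac12\int_0^te^{-c(t-\tau)}\Delta_\tau\,\diff\tau.
  \end{equation}
  At every time, comparing $\sigma$ with $\mu=\rho^*$ in~\eqref{eq:G}
  shows that $F\le\pair{\phi}{\sigma-\rho^*}$, and so
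  $V\le\pair{\phi}{\rho-\rho^*}\le W_1(\rho,\rho^*)$. Moreover, by the
  triangle inequality and \textbf{(A3)},
  $W_1(\rho,\rho^*)\le W_1(\rho,\sigma)+\theta(F)\le\psi^{-1}(V)$. The
  first bound at time $0$ and the second at time $t$
  turn~\eqref{eq:gronwall} into the statement.
\end{proof}

The proof is complete at this point. The next lemma only serves to show
that our conventions exclude neither of the cases in which
\textbf{(A1)}--\textbf{(A4)} are verified
in~\cite[Lemmas~6.2 and~6.3]{PHM:26}. Its conditions on the target are
among those imposed there.

\begin{lemma}\label{le:penalties}
  Let $\epsilon>0$, and suppose that either\\
  (i) $\F(\mu;\eta)=\frac{1}{2\epsilon}\|\mu-\eta\|_{L^2}^2$ and every
  $\rho_t^*$ is $\epsilon$-Lipschitz, or\\
  (ii) $\F(\mu;\eta)=\frac1\epsilon\kl(\mu\,\|\,\eta)$ and every
  $\rho_t^*$ is positive a.e.\\
  Then every ball in $\Omega$ carries a density of finite penalty, and
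  \textbf{(R2)} and \textbf{(R3)} hold, with
  $\|\nabla b_t\|_\infty\le1$ in case~(i) and
  $\|\nabla b_t\|_\infty\le e^{\epsilon D}$ in case~(ii).
\end{lemma}
\begin{proof}
  \emph{$L^2$ case:} Bounded densities have finite penalty. Completing
  the square in~\eqref{eq:G} shows that $\sigma$ is the $L^2$ projection
  of $\rho^*+\epsilon\phi$ onto the densities, that is,
  $\sigma=\max\{\rho^*+\epsilon(\phi-\lambda),0\}$, where the constant
  $\lambda$ fixes the mass. Differentiating the square gives
  $a=-b=(\sigma-\rho^*)/\epsilon=\max\{\phi-\lambda,-\rho^*/\epsilon\}$,
  which is $1$-Lipschitz.

  \emph{KL case:} Normalized restrictions of $\rho^*$ to balls have
  finite penalty. Let
  $q:=e^{\epsilon\phi}/\pair{e^{\epsilon\phi}}{\rho^*}$, so that
  $0<q\le e^{\epsilon D}$. Up to a constant, the objective
  in~\eqref{eq:G} is $-\frac1\epsilon\kl(\mu\,\|\,q\rho^*)$, whence
  $\sigma=q\rho^*$. The integrand $(m,n)\mapsto m\log(m/n)$ is convex,
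  with gradient $(1+\log q,-q)$ at $(\sigma(x),\rho^*(x))$. Its
  difference quotients along the segment in Definition~\ref{def:var} are
  integrable at $h=1$ and decrease as $h\downarrow0$. Monotone
  convergence gives $a=(1+\log q)/\epsilon$ and $b=-q/\epsilon$. Both
  are Lipschitz, with $\nabla a=\nabla\phi$ and
  $\nabla b=-q\nabla\phi$.
\end{proof}

\begin{remark}[Separate arguments]
  Convexity and differentiability of $\F$ in the pair $(\mu,\eta)$, and
  the Lipschitz property of $b$, were used only in the step leading
  to~\eqref{eq:dV}. They can be dropped if, as in~\cite{PHM:26}, one
  grants absolute continuity of $V$ and chain rules along the flow.
  Precisely, let
  $U(s,s'):=\inf_\mu\{W_1(\rho_s,\mu)+\F(\mu;\rho^*_{s'})\}$. Suppose
  that, for a.e.\ $t$, $U$ is differentiable at $(t,t)$ and
  $s\mapsto\F(\sigma_t;\rho^*_s)$ has derivative
  $\int\nabla b_t\cdot v^*\diff\rho_t^*$ at $s=t$. By~\eqref{eq:kr} and
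  the maximality of $\sigma$, and then by choosing $\mu=\sigma$:
  \begin{equation*}
  \begin{aligned}
    U(s,t)&\ge\pair{\phi}{\rho_s-\sigma}+F,\\
    U(t,s)&\le W_1(\rho,\sigma)+\F(\sigma;\rho_s^*).
  \end{aligned}
  \end{equation*}
  Both right-hand sides equal $V(t)$ at $s=t$, so $U(t,t)=V(t)$ and both
  bounds touch. They therefore give the two partial derivatives of $U$,
  whose sum is~\eqref{eq:dV}. \oprocend
\end{remark}

\begin{remark}[Relaxing (A4)]
  It suffices that $R_t\le\nu_\F F_t$ with $0\le\nu_\F<r$. Indeed, take
  $0<\beta<1-\nu_\F/r$ and use Young's inequality in the form
  $p\cdot w\le\beta|p|^2+|w|^2/(4\beta)$. Under its remaining hypotheses,
  Theorem~\ref{th:main} then holds with $c=\kappa(1-\beta-\nu_\F/r)$,
  and with $1/(4\beta)$ in place of the factor $1/2$ before the
  integral. \oprocend
\end{remark}

\section{Conclusions}
We have derived the tracking bound of~\cite{PHM:26}, under its
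hypotheses and explicit regularity conventions, from the single gap
relation~\eqref{eq:gap}. The argument never differentiates the potential
or the intermediate state in time, and needs no continuity of either
with respect to the data. For the $L^2$ and $\kl$ penalties, with
targets as in Lemma~\ref{le:penalties}, it applies to every weak solution
that satisfies \textbf{(A1)}--\textbf{(A4)}. Existence of solutions of
the closed loop is assumed here, as it is in~\cite{PHM:26}.

\end{document}
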